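\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Beyond the Moore--Penrose inverse: large precision matrices in the symmetric square root model with non-normal noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the model $Y=\Sigma^{1/2}X$ with $p/n\to c\in(0,\infty)$. The square root is the symmetric one, the spectrum of $\Sigma$ lies in a known compact interval of $(0,\infty)$, and $X$ has i.i.d.\ standardized entries with finite moments. For every non-normal law, an explicit correction lowers the normalized Frobenius risk of every estimator of $\Sigma^{-1}$ that keeps the sample eigenvectors, including the nonlinear shrinkage oracle. The gain does not vanish as long as $\Sigma$ stays away from the multiples of the identity. For $c>1$ the same correction moves the Moore--Penrose inverse closer to the reflexive inverse. If the law is known and discrete with finite entropy, then $X$ itself can be estimated consistently for every $c$, by a procedure that we do not show to be computationally efficient. The limiting minimax risks for $\Sigma$ and $\Sigma^{-1}$ are then of order $(1-1/c)_+^2$. For such laws an unstructured covariance matrix is therefore consistently estimable if and only if $c\le1$.
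\end{abstract}

\section{Introduction}

Consider a $p\times n$ data matrix $Y=(y_1,\dots,y_n)$ generated by
\begin{equation}\label{model}
Y=AX,\qquad A=\Sigma^{1/2},
\end{equation}
where $A$ is the symmetric positive definite root of the population covariance matrix. Three assumptions are in force everywhere below. The entries of $X=(x_1,\dots,x_n)$ are i.i.d.\ with a fixed law $\mu$ having mean zero, variance one and finite moments of all orders. The matrix $\Sigma$ belongs to $\cC=\{\Sigma:aI\le\Sigma\le bI\}$, where $0<a<b$ are known. Finally, $p/n\to c\in(0,\infty)$.

For $c>1$ the sample covariance matrix $S=YY'/n$ is singular. Bodnar and Parolya \cite{BP20} compared two substitutes for its inverse in model \eqref{model}:
\begin{itemize}
\item the Moore--Penrose inverse $S^+$, which is observable;
\item the reflexive inverse $S^-=A^{-1}(XX'/n)^+A^{-1}$, which is related to $\Sigma^{-1}$ in a simpler way but involves the unknown $A$ and $X$.
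\end{itemize}
They showed that the two can be far apart, and regarded $S^-$ as out of reach in practice. This raises the question of how much the data reveal about $X$, $S^-$ and $\Sigma^{-1}$ beyond what $S$ reveals.

The standard estimators for this model keep the eigenvectors of $S$. Examples are nonlinear shrinkage and its oracle \cite{LP,LW}, and the estimators based on Moore--Penrose and ridge inverses with the identity as target \cite{BP24,BDP}. Their optimality is established within such classes, and their limiting risks do not depend on $\mu$. For normal data the restriction is justified by sufficiency and invariance. We prove that it is justified for no other law. For discrete laws of finite entropy we also determine the order of the minimax risk over all estimators, and it vanishes for $c\le1$.

Several earlier results point in this direction. Entrywise transformations improve the detection of finite-rank signals in non-normal noise \cite{PWBM}. The closest work known to us is that of Jung, Chung and Lee \cite{JCL}, which includes model \eqref{model} with $\Sigma-I$ of rank one. In an additive denoising model of extensive rank, Barbier et al.\ \cite{BCKO} show that spectral estimators cease to be optimal for discrete factors at high signal-to-noise ratio. Independent component analysis uses non-normality to identify a general mixing matrix \cite{Comon}, with consistency guarantees when $p/n\to0$ \cite{AY}. In the present paper $\Sigma$ is an arbitrary element of $\cC$, no assumption is made on its eigenvectors, and $n$ may be any fixed fraction of $p$. Our estimators rely on the symmetry of $A$, although the limiting spectra of $S^+$ and $S^-$ do not.

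Section 2 constructs the correction for non-normal laws. Section 3 treats the recovery of $X$, and Section 4 derives the minimax risk and the limits of recovery. A numerical example is given in Section 5 and a summary in Section 6.

\section{Asymptotic improvement of $S^+$ and of shrinkage estimators}

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, $\circ$ for the entrywise product, and $[B,S]=BS-SB$. The variance of the eigenvalues of a symmetric matrix is
\[
v(B)=p^{-1}\|B-(p^{-1}\tr B)I\|_F^2 .
\]
Unless stated otherwise, constants $C$ depend only on $a,b,c,\mu$, and error terms are uniform over $\cC$. Three standard facts will be used.
\begin{itemize}
\item[(F1)] $\|X\|/\sqrt n$ converges in probability to a constant and is bounded in every $L^q$. For $c>1$, $X$ has rank $n$ with probability tending to one. See \cite[Chapter 5]{BS} and \cite{Seginer}.
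\item[(F2)] $XX'/n$ has the Marchenko--Pastur limit and is asymptotically free from $A$, in probability. This follows from \cite[Theorem 5.4.5]{AGZ} by viewing $X$ as a block of a Wigner matrix. Uniformity over $\cC$ follows by passing to subsequences.
\item[(F3)] If $g$ is $L$-Lipschitz, then $\|g(B_1)-g(B_2)\|_F\le L\|B_1-B_2\|_F$ for symmetric $B_1,B_2$.
\end{itemize}

Suppose that $\mu$ is not normal. As the normal law is determined by its moments, there is a smallest $k\ge3$ for which the cumulant $\kappa_k$ of $\mu$ is nonzero. Define Hermite polynomials by $e^{ut-u^2s/2}=\sum_r\He_r(t;s)u^r/r!$, and put
\[
\bar s=\frac{\tr S}{p},\qquad
\hat v=\frac{\tr S^2}{p}-\Big(1+\frac pn\Big)\bar s^2,\qquad
\hat\kappa=\frac1{np}\sum_{i,j}\He_k(Y_{ij};S_{ii}).
\]
Let $\ell$ be the Lipschitz constant of $t^{k/2-1}$ on $[a,b]$, and set
\[
K_0=\ell+\frac{\ell^2b}{2a^{k/2-1}},\qquad K=(1+K_0)a^{-k/2}.
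\]
The correction is the symmetric matrix $M$ given by
\begin{equation}\label{M}
\begin{gathered}
H_{ij}=\hat\kappa\,\He_{k-1}(Y_{ij};S_{ii})+K\hat\kappa^2(\bar s-S_{ii})Y_{ij},\\
N=\frac{\hat v}{n}(HY'-YH'),\qquad M=[N,S].
\end{gathered}
\end{equation}
It is computed from $Y,a,b,k$ by a few matrix products. Skew-symmetric statistics like $N$ are familiar from source separation \cite{CL}.

\begin{theorem}\label{th1}
Let $\mu$ be non-normal. There are $\gamma_0,\varepsilon>0$, depending only on $a,b,c,\mu$, such that for every fixed $\gamma\in(0,\gamma_0]$
\begin{equation}\label{gain}
\frac1p\,\E\Big(\|T-\Theta\|_F^2-\|T+\gamma M-\Theta\|_F^2\Big)\ge\varepsilon\gamma\,v(\Sigma)^2-o(1)
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(i)] $\Theta=\Sigma^{-1}$;
\item[(ii)] $\Theta=S^-$ and $c>1$.
\end{itemize}
The bound is uniform over $\Sigma\in\cC$ and over all random matrices $T$ with $TS=ST$, which may also depend on $\Sigma$.
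\end{theorem}

\begin{proof}
\emph{Step 1: reduction to one column.} We have $\tr(MT)=\tr(N[S,T])=0$. Hence the difference of losses in \eqref{gain} equals
\begin{equation}\label{diff}
2\gamma\tr(M\Theta)-\gamma^2\|M\|_F^2 ,
\end{equation}
whatever $T$ is. Since $[\Theta,S]$ is skew-symmetric,
\begin{equation}\label{trM}
\tr(M\Theta)=\frac{2\hat v}{n}\tr\big(H'[\Theta,S]Y\big),\qquad
\|M\|_F\le\frac4n\|S\|\,\|Y\|\,\|\hat vH\|_F .
\end{equation}
Let $P_X$ be the orthogonal projection onto the column space of $X$. Then $S^-S=A^{-1}P_XA$, so $\|[\Theta,S]\|$ is bounded in every $L^q$ in both cases.

Put $\bar\sigma=\tr\Sigma/p$, $d_i=\bar\sigma-\Sigma_{ii}$ and $\theta=p^{-1}\sum_{i,j}A_{ij}^k$. The entrywise power $A^{\circ r}$ is a principal submatrix of the Kronecker power $A^{\otimes r}$. Therefore
\begin{equation}\label{schur}
a^{r/2}I\le A^{\circ r}\le b^{r/2}I\quad(r\ge1),\qquad a^{k/2}\le\theta\le b^{k/2}.
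\end{equation}
Let $x=x_1$ and $y=Ax$. For any matrix $B$ we have, as formal power series in $u$,
\begin{align*}
\E\,e^{u(Ax)_i-u^2\Sigma_{ii}/2}&=\exp\Big(\sum_{r\ge k}\frac{\kappa_ru^r}{r!}\sum_jA_{ij}^r\Big),\\
\E\,(Bx)_ie^{u(Ax)_i-u^2\Sigma_{ii}/2}&=\big(1+O(u^k)\big)\sum_{r\ge2}\frac{\kappa_ru^{r-1}}{(r-1)!}\sum_jB_{ij}A_{ij}^{r-1}.
\end{align*}
Comparing coefficients gives
\begin{equation}\label{herm}
\begin{gathered}
\E\,\He_k((Ax)_i;\Sigma_{ii})=\kappa_k\sum_jA_{ij}^k,\\
\E\,(Bx)_i\He_{k-1}((Ax)_i;\Sigma_{ii})=\kappa_k\sum_jB_{ij}A_{ij}^{k-1}.
\end{gathered}
\end{equation}

The entries of $Y$ have uniformly bounded moments. By the law of large numbers, (F1) and (F2), the differences $S_{ii}-\Sigma_{ii}$, $\bar s-\bar\sigma$, $\hat\kappa-\kappa_k\theta$ and $\hat v-v(\Sigma)$ tend to zero in every $L^q$, uniformly in $i$. Let $h:\mathbb R^p\to\mathbb R^p$ act on the $i$th coordinate by
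\[
t\mapsto\kappa_k\theta\,\He_{k-1}(t;\Sigma_{ii})+K(\kappa_k\theta)^2d_it .
\]
Then $\|\hat vH-v(\Sigma)(h(y_1),\dots,h(y_n))\|_F=o(n)$ in every $L^q$. By \eqref{trM} and the exchangeability of the columns,
\begin{equation}\label{onecol}
\begin{gathered}
\frac1p\E\tr(M\Theta)=\frac{2v(\Sigma)}p\,\E\,h(y)'[\Theta,S]y+o(1),\\
\frac1p\E\|M\|_F^2\le Cv(\Sigma)^2+o(1).
\end{gathered}
\end{equation}

\emph{Step 2: both targets lead to the same quantity.} Define
\[
\beta=p^{-1}\,\E\,h(y)'(\bar\sigma A^{-1}-A)x .
\]
The matrix $S-yy'/n$ is independent of $y$, and its mean commutes with $\Sigma^{-1}$. Moreover, $|y|^2/p-\bar\sigma$ and $|x|^2/p-1$ tend to zero in $L^2$. Thus
\begin{equation}\label{casei}
\frac1p\E\,h(y)'[\Sigma^{-1},S]y=\frac1{pn}\E\,h(y)'\big(|y|^2A^{-1}x-|x|^2Ax\big)=c\beta+o(1).
\end{equation}

In case (ii), let $Q$ project onto the orthogonal complement of $x_2,\dots,x_n$. Put $\rho=x'Q\Sigma x/x'Qx$, with fractions read as zero when $Qx=0$. From $SS^-y=y$ and $I-P_X=Q-Qxx'Q/x'Qx$ we get
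\[
[S^-,S]y=-A^{-1}(I-P_X)\Sigma x=A^{-1}Q(\rho I-\Sigma)x .
\]
Invariance under permutations of the rows gives $\E Q=q_1I+q_2ee'$, where $e=p^{-1/2}(1,\dots,1)'$. Here $|q_2|\le1$, and $q_1\to1-1/c$ by (F1). Removing a column changes $\tr(Q\Sigma)$ by at most $b$, so its variance is $O(n)$ by the Efron--Stein inequality. Given $Q$, the two quadratic forms in $\rho$ have variance $O(p)$. It follows that $\rho-\bar\sigma\to0$ in probability.

Since $|\rho Qx|\le b|x|$, uniform integrability allows us to replace $\rho$ by $\bar\sigma$. By independence we may then replace $Q$ by $\E Q$. The term $q_2ee'$ contributes $O(p^{-1/2})$, because $e'(\bar\sigma I-\Sigma)x$ is bounded in $L^2$. Consequently
\begin{equation}\label{caseii}
\frac1p\E\,h(y)'[S^-,S]y=(1-1/c)\beta+o(1).
\end{equation}

\emph{Step 3: a lower bound on $\beta$ for every $\Sigma$.} Let $L=\operatorname{diag}(\Sigma_{ii})-A\circ A$. This is the Laplacian of the graph with weights $A_{ij}^2$, so $L\ge0$ and $0\le L_{ii}\le b$. Put
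\[
\delta_1=\frac1p\sum_id_i^2,\qquad \delta_2=\frac1p\tr L=\frac1p\sum_{i\ne j}A_{ij}^2 .
\]
By \eqref{herm},
\[
\beta=\kappa_k^2\theta\,(\Phi+K\theta\delta_1),\qquad
\Phi=\frac1p\tr\Big((\bar\sigma A\circ A^{-1}-A\circ A)A^{\circ(k-2)}\Big).
\]
Fiedler's inequality states that $A\circ A^{-1}\ge I$ for symmetric positive definite $A$; see \cite[Section 5.4]{HJ}. Hence
\[
\bar\sigma A\circ A^{-1}-A\circ A\ge\operatorname{diag}(d_i)+L .
\]
Using \eqref{schur}, $\sum_id_i=0$ and $\bar\sigma-A_{ii}^2=d_i+L_{ii}$, we find
\begin{align*}
\Phi&\ge a^{k/2-1}\delta_2+\frac1p\sum_id_i\big(A_{ii}^{k-2}-\bar\sigma^{k/2-1}\big)\\
&\ge a^{k/2-1}\delta_2-\ell\big(\delta_1+\sqrt{b\delta_1\delta_2}\big)
\ge\tfrac12a^{k/2-1}\delta_2-K_0\delta_1 .
\end{align*}
As $K\theta\ge1+K_0$, this yields $\beta\ge\kappa_k^2a^{k/2}(\delta_1+\frac12a^{k/2-1}\delta_2)$. On the other hand,
\[
v(\Sigma)\le\frac{4b}p\|A-\sqrt{\bar\sigma}I\|_F^2\le4b\Big(\delta_2+\frac{\delta_1+b\delta_2}{2a}\Big).
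\]
Therefore $\beta\ge v(\Sigma)/C$. Combining this with \eqref{diff} and \eqref{onecol}--\eqref{caseii} proves \eqref{gain} for all sufficiently small $\gamma$.
\end{proof}

With $T=S^+$, part (ii) gives an observable matrix that is closer to $S^-$ than the Moore--Penrose inverse is. In part (i), $T$ may be the oracle of \cite{LP}, or a feasible estimator attaining its risk. In the latter case $T+\gamma M$ is feasible and has smaller risk than the oracle. The theorem also characterizes the normal law.

\begin{corollary}\label{cor1}
For each $p$, let $\mathcal D\subset\cC$ be nonempty and invariant under orthogonal conjugation, with $v(\Sigma)\ge v_0$ on $\mathcal D$ for a fixed $v_0>0$. Put
\[
R_n=\inf_T\sup_{\Sigma\in\mathcal D}p^{-1}\E\|T-\Sigma^{-1}\|_F^2 ,
\]
where $T$ ranges over all estimators, and let $R_n^S$ be the same infimum over estimators that commute with $S$. If $\mu$ is normal, then $R_n^S=R_n$. Otherwise $\liminf(R_n^S-R_n)>0$.
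\end{corollary}

\begin{proof}
The second claim follows from Theorem \ref{th1}(i). In the normal case, project an estimator onto $\cC$, condition on the sufficient statistic $S$, and average over the orthogonal group. By convexity the maximal risk does not increase. The result satisfies $T(OSO')=OT(S)O'$. Taking for $O$ the reflections in the eigenspaces of $S$ shows that it commutes with $S$.
\end{proof}

\section{Recovery of the noise matrix}

The matrix $X'Y=X'AX$ is symmetric. Thus the data impose $n(n-1)/2$ linear equations on the $np$ entries of $X$. A discrete signal can be recovered from few generic linear measurements \cite{WV}, but these equations depend on the signal and can have spurious solutions. For example, if $A$ is diagonal, they remain true after changing the signs of any rows of $X$. We show that recovery is nevertheless possible throughout $\cC$.

The result does not rely on exact arithmetic. Fix a sequence $\sigma_n\to0$. A \emph{perturbed observation} is any random matrix $\tilde Y$, with arbitrary dependence on $A$ and $X$, such that
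\begin{equation}\label{pert}
\E\|\tilde Y-AX\|_F^2\le\sigma_n^2np .
\end{equation}

\begin{theorem}\label{th2}
Let $\mu$ be discrete with finite Shannon entropy $\ent$. For every $c\in(0,\infty)$ there are estimators $\hat X=\hat X(\tilde Y)$, constructed from $a,b,\mu,\sigma_n$, such that
\[
\frac1{np}\E\|\hat X-X\|_F^2\to0
\]
uniformly over $\Sigma\in\cC$ and over all perturbed observations.
\end{theorem}

\begin{proof}
\emph{Step 1: two draws from a posterior.} Round each entry of $\tilde Y$ to the nearest point of $n^{-1}\mathbb Z\cap[-n,n]$. This preserves \eqref{pert} with another null sequence, so we may assume that $\tilde Y$ takes values in a fixed finite set. The estimators with entries in $[-n,n]$ then form a compact convex set. Clipping an estimator to this range changes its normalized root mean square error upwards by at most $o(1)$.

Consider all joint laws of $(A,X,\tilde Y)$ that satisfy \eqref{pert} and under which $A$ is independent of $X$ and takes finitely many values with $\sqrt aI\le A\le\sqrt bI$. They form a convex set. The risk is affine in the law, and convex and continuous in the estimator. By the minimax theorem \cite{Fan}, it suffices to prove
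\begin{equation}\label{mmse}
\E\|X-\E(X\mid\tilde Y)\|_F^2=o(n^2)
\end{equation}
along every sequence of such laws. The left side is concave in the law and is unchanged by a common permutation of the columns of $X$ and $\tilde Y$. We may therefore assume that the law is invariant under these permutations.

Let $(A^*,Z)$ be a conditionally independent copy of $(A,X)$ given $\tilde Y$. Then $(A^*,Z)$ has the same law as $(A,X)$, and the left side of \eqref{mmse} equals $\frac12\E\|X-Z\|_F^2$. The pairs of columns $\xi_j=(x_j,z_j)$ are exchangeable given $A$. By \eqref{pert},
\begin{equation}\label{close}
\E\|AX-A^*Z\|_F^2=o(n^2).
\end{equation}
We shall prove that
\begin{equation}\label{key}
\E\tr(Z'AZ)=n\,\E\tr A+o(n^2),
\end{equation}
which would be immediate if $Z$ were independent of $A$. This is enough. Indeed, \eqref{close} gives $\E\tr(Z'AX)=\E\tr(Z'A^*Z)+o(n^2)=n\,\E\tr A+o(n^2)$, and hence
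\[
\sqrt a\,\E\|X-Z\|_F^2\le\E\tr\big((X-Z)'A(X-Z)\big)=o(n^2).
\]

To prove \eqref{key}, put $\omega(\xi_j,\xi_l)=p^{-1/2}(z_j'Ax_l-x_j'Az_l)$. Since $Z'A^*Z$ is symmetric,
\[
\|Z'AX-X'AZ\|_F\le2\|Z\|\,\|AX-A^*Z\|_F .
\]
By \eqref{close}, (F1) and H\"older's inequality, the mean square of the right side is $o(n^3)$. Exchangeability gives
\begin{equation}\label{omega}
\E\,\omega(\xi_1,\xi_2)^2\to0 .
\end{equation}

\emph{Step 2: a few columns separate exponentially many vectors.} Fix $\delta\in(0,1/4)$, and put $m=\lceil\delta n\rceil$ and $X_0=(x_1,\dots,x_m)$. Constants in this step may depend on $\delta$. We claim that for every $D$ there is $\eta>0$ such that, uniformly over nonrandom sets $\mathcal V\subset\mathbb R^p$ with at most $e^{Dp}$ elements,
\begin{equation}\label{inj}
\Prob\big(|X_0'u|\ge\eta\sqrt m\,|u|\ \text{ for all }u\in\mathcal V\big)\to1 .
\end{equation}
We may assume $|u|=1$, and we split the sphere as in \cite{RV}.

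By the Paley--Zygmund inequality, $\Prob(|x_1'u|\ge1/2)$ is bounded below uniformly in $u$. Hoeffding's inequality then gives $\eta_0,\eta_1>0$ with
\[
\Prob(|X_0'u|<2\eta_0\sqrt m)\le e^{-\eta_1p}.
\]
By (F1), $\|X_0\|\le L_0\sqrt m$ with probability tending to one, for some $L_0>\eta_0$. Put $\rho=\eta_0/(2L_0)$. For small $\tau>0$, the unit vectors with at most $\tau p$ nonzero coordinates have a $\rho$-net of size at most $(3e/(\tau\rho))^{\tau p}\le e^{\eta_1p/2}$. Thus, with probability tending to one, $|X_0'u|\ge\eta_0\sqrt m$ for all $u$ within distance $\rho$ of these sparse unit vectors.

For any other unit vector $u$, deleting the $\lfloor\tau p\rfloor$ coordinates of largest modulus leaves a vector of norm at least $\rho/2$ with entries bounded by $(\tau p)^{-1/2}$. Condition on the entries of $x_1$ at the deleted positions. The Berry--Esseen theorem gives $\Prob(|x_1'u|\le2\eta)\le5\eta/\rho$ for fixed $\eta$ and large $p$. If $|X_0'u|<\eta\sqrt m$, then at least half of the numbers $|x_l'u|$, $l\le m$, are at most $2\eta$. This has probability at most $2^m(5\eta/\rho)^{m/2}$, which is below $e^{-(D+1)p}$ for small $\eta$. A union bound proves \eqref{inj}.

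\emph{Step 3: an entropy bound.} Write $\Ent$ for Shannon entropy and $\cF_t=\sigma(A,\xi_1,\dots,\xi_t)$. The set
\[
\mathcal T=\{z:\mu^{\otimes p}(\{z\})\ge e^{-(\ent+1)p}\}
\]
has at most $e^{(\ent+1)p}$ elements, and $\Prob(z_n\in\mathcal T)\to1$ by the law of large numbers. Put $Z_0=(z_1,\dots,z_m)$ and let $\hat z$ minimize $|X_0'Az-Z_0'Ax_n|^2$ over $z\in\mathcal T$. By \eqref{omega}, the value of this criterion at $z_n$ is $o_P(mp)$. Apply \eqref{inj}, conditionally on $A$, to $\mathcal V=A(\mathcal T-\mathcal T)$. It follows that $|\hat z-z_n|^2=o_P(p)$.

For an independent uniform index $i$, the pair $(Z_{in},\hat z_i)$ therefore converges in law to $(\chi,\chi)$, where $\chi\sim\mu$. Mutual information is lower semicontinuous under convergence in law, and $Z_{in}$ has entropy $\ent<\infty$. Hence $\Ent(Z_{in}\mid\hat z_i)\to0$. The vector $\hat z$ is determined by $\cF_m$ and $x_n$. Subadditivity and exchangeability now give
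\begin{equation}\label{ent1}
\Ent(z_j\mid\cF_m,x_j)=o(p),\qquad j>m .
\end{equation}
Consequently $\Ent(z_1,\dots,z_t\mid A,x_1,\dots,x_t)\le mp\ent+o(n^2)$. As $\delta$ was arbitrary, we have, uniformly for $n/4\le t\le n/2$,
\begin{equation}\label{ent2}
\Ent(z_1,\dots,z_t\mid A,x_1,\dots,x_t)=o(n^2).
\end{equation}

\emph{Step 4: two columns become almost independent.} We use the conditioning device of \cite{Montanari,RT}. Let $n/4\le t\le n/2$. The columns $x_{t+1},\dots,x_n$ are independent of $(A,x_1,\dots,x_t)$. Conditioning further on $z_1,\dots,z_t$ lowers their entropy by at most the quantity in \eqref{ent2}. Thus
\[
(n-t)\Ent(x_{t+1}\mid\cF_t)\ge\Ent(x_{t+1},\dots,x_n\mid\cF_t)\ge(n-t)p\ent-o(n^2).
\]
Together with \eqref{ent1}, this shows that, uniformly in $t$,
\begin{equation}\label{flat}
p\ent-o(p)\le\Ent(x_{t+1}\mid\cF_t)\le\Ent(\xi_{t+1}\mid\cF_t)\le p\ent+o(p).
\end{equation}
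By exchangeability, the conditional mutual information of $\xi_{t+1}$ and $\xi_{t+2}$ given $\cF_t$ equals
\[
\Ent(\xi_{t+1}\mid\cF_t)-\Ent(\xi_{t+2}\mid\cF_{t+1}).
\]
By \eqref{flat}, these nonnegative terms sum to $o(p)$ over $n/4\le t\le n/2-1$. Since $p=O(n)$, one of them is $o(1)$. Fix that $t$ and write $\cF=\cF_t$.

Given $\cF$, let $(x,z)$ and $(\tilde x,\tilde z)$ be independent draws from the conditional law of $\xi_{t+1}$. By Pinsker's inequality, the total variation distance between the two joint laws satisfies
\begin{equation}\label{tv}
d_{TV}\big((A,(x,z),(\tilde x,\tilde z)),\,(A,\xi_{t+1},\xi_{t+2})\big)\to0 .
\end{equation}

\emph{Step 5: $z$ is almost linear in $x$.} By \eqref{flat}, the conditional law of $x$ has expected relative entropy $o(p)$ with respect to $\mu^{\otimes p}$. Marton's inequality \cite{Marton} says that a law with relative entropy $D$ with respect to a product of $p$ laws can be coupled to that product with expected Hamming distance at most $\sqrt{pD}$. We can therefore attach to $(x,z)$ a vector $u\sim\mu^{\otimes p}$, independent of $\cF$, that differs from $x$ in $o(p)$ coordinates on average. All coordinates of $x$ and $u$ have law $\mu$, so the Cauchy--Schwarz inequality gives $\E|x-u|^4=o(p^2)$. Attach $\tilde u$ to $(\tilde x,\tilde z)$ in the same way, so that the two triples are i.i.d.\ given $\cF$.

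Let $\Gamma=\E(zz'\mid\cF)$. Averaging over the last $n-t$ columns gives $\|\Gamma\|\le\E(\|Z\|^2\mid\cF)/(n-t)$. Thus $\|\Gamma\|$ is bounded in every $L^q$, and
\[
\E\big(z'A(\tilde x-\tilde u)\big)^2\le b\,\E\big(\|\Gamma\|\,|\tilde x-\tilde u|^2\big)=o(p).
\]
The same holds with the triples interchanged. In view of \eqref{omega} and \eqref{tv}, the variable
\[
\Omega=p^{-1/2}(z'A\tilde u-u'A\tilde z)
\]
tends to zero in probability. Since $\tilde u$ is independent of $(A,z)$, we have $\E(z'A\tilde u)^4\le C\,\E|z|^4\le Cp^2$. So $\Omega$ is bounded in $L^4$, and $\E\Omega^2\to0$.

Put $R=\E(zu'\mid\cF)$, $r=z-Ru$ and $\tilde r=\tilde z-R\tilde u$. Then $\E(ru'\mid\cF)=0$ and $\Gamma=RR'+\E(rr'\mid\cF)$. The three terms in
\[
\sqrt p\,\Omega=u'(R'A-AR)\tilde u+r'A\tilde u-u'A\tilde r
\]
are orthogonal given $\cF$. Therefore
\begin{equation}\label{res}
a\,\E|r|^2\le\E(r'A\tilde u)^2\le p\,\E\Omega^2=o(p).
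\end{equation}

\emph{Step 6: $z$ is almost isotropic given $\cF$.} Consider
\[
\zeta=p^{-1/2}z'\tilde z=p^{-1/2}z'R\tilde u+p^{-1/2}z'\tilde r .
\]
The first summand is bounded in $L^4$, because $\|R\|^2\le\|\Gamma\|$. The second has mean square at most $\E\big(\|\Gamma\|\,p^{-1}\E(|r|^2\mid\cF)\big)$. This tends to zero by \eqref{res} and the bound $p^{-1}\E(|r|^2\mid\cF)\le\|\Gamma\|$. Hence $\zeta^2$ is uniformly integrable.

By \eqref{tv}, the law of $\zeta$ is within $o(1)$ in total variation of that of $p^{-1/2}z_{t+1}'z_{t+2}$. The latter has second moment one, since the entries of $Z$ are i.i.d. It follows that
\[
p^{-1}\E\|\Gamma\|_F^2=\E\zeta^2\le1+o(1).
\]
As $\E\tr\Gamma=p$, we obtain $\E\|\Gamma-I\|_F^2=o(p)$. Finally, $A$ is $\cF$-measurable, so
\[
\E\tr(Z'AZ)=n\,\E\tr(A\Gamma)=n\,\E\tr A+o(n^2).
\]
This is \eqref{key}.
\end{proof}

\section{Quantification of the minimax risk}

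Knowledge of $X$ determines the action of $A$ on the column space of $X$. Only a square block of order about $(p-n)_+$ remains unknown, which leads to the following bound.

\begin{theorem}\label{th3}
Under the assumptions of Theorem \ref{th2}, there are estimators $\hat A=\hat A(\tilde Y)$ with $\sqrt aI\le\hat A\le\sqrt bI$ such that
\begin{equation}\label{upper}
\frac1p\E\|\hat A-A\|_F^2\le\Big(1-\frac1c\Big)_+^2v(A)+o(1)
\end{equation}
uniformly over $\Sigma\in\cC$ and over all perturbed observations.
\end{theorem}

\begin{proof}
Fix $\eta>0$, and put $B_\eta(X)=(X'X+n\eta I)^{-1}X'$ and $P_\eta(X)=XB_\eta(X)$. The matrices $\sqrt nB_\eta$ and $P_\eta$ are blocks of the functions $t/(t^2+\eta)$ and $t^2/(t^2+\eta)$ of
\[
\frac1{\sqrt n}\begin{pmatrix}0&X\\X'&0\end{pmatrix}.
\]
They are therefore bounded in spectral norm and, by (F3), Lipschitz in $X/\sqrt n$ for the Frobenius norm, with constants depending only on $\eta$. Define
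\[
F=\tilde YB_\eta(\hat X),\qquad \hat P=P_\eta(\hat X),\qquad \hat\alpha=\frac{\tr(\hat X'\tilde Y)}{np},
\]
and let $\hat A$ be the Frobenius projection of
\begin{equation}\label{Ahat}
F+F'-\hat PF+\hat\alpha(I-\hat P)^2
\end{equation}
onto the convex set of symmetric matrices between $\sqrt aI$ and $\sqrt bI$.

Put $\alpha=\tr A/p$. Theorem \ref{th2} and \eqref{pert} give $\hat\alpha-\alpha\to0$ in probability. Replacing $(\hat X,\tilde Y,\hat\alpha)$ by $(X,Y,\alpha)$ changes \eqref{Ahat} by $o_P(\sqrt p)$ in Frobenius norm and turns it into
\[
A-Q_\eta(A-\alpha I)Q_\eta,\qquad Q_\eta=I-P_\eta(X)=\eta(XX'/n+\eta I)^{-1}.
\]
Since $A-\alpha I$ has trace zero, (F2) and polynomial approximation yield
\[
p^{-1}\|Q_\eta(A-\alpha I)Q_\eta\|_F^2=q_\eta^2\,v(A)+o_P(1),
\]
where $q_\eta$ is the integral of $\eta^2/(t+\eta)^2$ under the Marchenko--Pastur law. The projection does not increase the loss and makes the normalized loss bounded. Hence the risk is at most $q_\eta^2v(A)+o(1)$. As $\eta\to0$, $q_\eta$ tends to the mass $(1-1/c)_+$ of that law at zero. It remains to let $\eta=\eta_n\to0$ slowly enough.
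\end{proof}

Since \eqref{upper} is attainable for every null sequence $\sigma_n$, it is attainable up to any prescribed error for a sufficiently small fixed perturbation. This covers, for instance, the smooth law of $\sqrt{1-\sigma^2}\,\chi+\sigma g$, where $\chi\sim\mu$, $g$ is an independent standard normal variable, and $\sigma>0$ is small.

The next theorem shows what cannot be done. Fix $0<w\le(\sqrt b-\sqrt a)^2/16$ and let $\cC(w)=\{\Sigma\in\cC:v(\Sigma^{1/2})\le w\}$.

\begin{theorem}\label{th4}
Let $c>1$, and let $\mu$ be any law satisfying the standing assumptions.
\begin{itemize}
\item[(i)] Every sequence of estimators $\hat A(Y)$ satisfies
\[
\liminf_{n\to\infty}\sup_{\Sigma\in\cC(w)}p^{-1}\E\|\hat A-A\|_F^2\ge w(1-1/c)^2 .
\]
\item[(ii)] No estimators $T(Y)$ satisfy $p^{-1}\|T-S^-\|_F^2\to0$ in probability uniformly over $\cC(w)$.
\item[(iii)] If the absolutely continuous part of $\mu$ has mass larger than $1/c$, then no estimators $\hat X(Y)$ satisfy $\E\|\hat X-X\|_F^2=o(np)$ uniformly over $\cC(w)$.
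\end{itemize}
\end{theorem}

\begin{proof}
Fix $w_0\in(0,w)$; constants in this proof may depend on it. Independently of $X$, draw
\[
A=\tfrac12(\sqrt a+\sqrt b)I+\sqrt{w_0}\,G,
\]
where $G$ is symmetric with independent $N(0,(1+\delta_{ij})/p)$ entries for $i\le j$. Since $\|G\|\to2$ and $v(G)\to1$, the event $\mathcal E=\{A>0,\ A^2\in\cC(w)\}$ has probability tending to one. For an orthogonal projection $Q$ determined by $X$, the matrices $QGQ$ and $G(I-Q)$ are independent given $X$.

(i) Take $Q=I-P_X$. Given $X$, the block $QGQ$ is centred and independent of $Y$. Thus
\[
\E\|\hat A-A\|_F^2\ge w_0\E\|QGQ\|_F^2\ge w_0(p-n)^2/p .
\]
We may assume $\sqrt aI\le\hat A\le\sqrt bI$, so the complement of $\mathcal E$ contributes $o(p)$. Now let $w_0\uparrow w$.

(ii) With the same $Q$ and an independent copy $G^*$ of $G$, put $A^*=A+\sqrt{w_0}\,Q(G^*-G)Q$. Then $(A^*,X)$ has the law of $(A,X)$, and $A^*X=AX$. Suppose that a uniformly consistent $T$ exists. The reflexive inverses associated with $A$ and $A^*$ then differ by $o_P(\sqrt p)$ in Frobenius norm. The identity $A^{-1}X=S^-YX'X/n$ gives $\|(A^{-1}-A^{*-1})X\|_F=o_P(n)$. Multiplying by $A^*$ and using uniform integrability, we obtain
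\[
\E\big(\|Q(G^*-G)V\|_F^2;\mathcal E\big)=o(n^2),\qquad V=QA^{-1}X .
\]
Averaging over $G^*$ shows that the left side is at least $(1-n/p)\E(\|V\|_F^2;\mathcal E)$. Since $QX=0$ and the law of $A$ on $\mathcal E$ is orthogonally invariant,
\[
\E(\|V\|_F^2;\mathcal E)\ge(p-n)\,np\,\frac{p\,\E(v(A^{-1});\mathcal E)}{(p-1)(p+2)} .
\]
The right side is of order $n^2$, because $v(A^{-1})\ge v(A)/b^2$ on $\mathcal E$. This is a contradiction.

(iii) Write $\mu=d\nu+(1-d)\nu_1$, where $d>1/c$ and $\nu$ has a bounded density. Fix a column $x$ of $X$, put $y=Ax$, and let $Q$ now project onto the orthogonal complement of the other columns. Let $J$ be the set of coordinates of $x$ drawn from $\nu$. Condition on the other columns, on $G(I-Q)$, on $J$ and on the coordinates of $x$ outside $J$. The data are then determined by $Qy$ and $(I-Q)y$, and the latter is an affine function of $x_J$ of rank less than $n$.

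For some $\delta>0$, with probability tending to one,
\[
|J|-n\ge\delta p,\qquad |Qx|^2\ge\delta p,\qquad |x|+|y|\le C\sqrt p .
\]
Given an $x$ satisfying the second inequality, $Qy$ is normal on the range of $Q$ with covariance at least $w_0\delta I$. Its density is thus at most $e^{Cp}$, as is the density of $x_J$.

A ball of radius $\rho\sqrt p$ in dimension $j$ has volume at most $\rho^je^{\pi p}$. For a fixed value of $Qy$, an estimate $\hat x$ is constant on each member of a family of parallel affine subspaces of $\mathbb R^J$ of dimension at least $\delta p$. By Fubini's theorem, for $\eta<1$ the set of $x_J$ with $|x_J|\le C\sqrt p$ and $|\hat x-x|\le\eta\sqrt p$ has volume at most $e^{Cp}\eta^{\delta p}$. Integrating over $|Qy|\le C\sqrt p$ gives
\[
\Prob(|\hat x-x|\le\eta\sqrt p)\le e^{Cp}\eta^{\delta p}+o(1).
\]
For small $\eta$ this tends to zero, uniformly over columns and estimators.
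\end{proof}

Part (ii) turns the statement in \cite{BP20} that $S^-$ is unavailable into a theorem: $S^+$ can be improved as an approximation of $S^-$, but the gap cannot be closed. Part (iii) shows that recovery of $X$ at every $c$ fails as soon as $\mu$ has an absolutely continuous component. Part (i) matches Theorem \ref{th3}.

\begin{corollary}\label{cor2}
Let $\mu$ be known and discrete with finite entropy, and let $c\in(0,\infty)$. Then
\[
\inf_{\hat A}\sup_{\Sigma\in\cC(w)}\frac1p\E\|\hat A-\Sigma^{1/2}\|_F^2\longrightarrow w\Big(1-\frac1c\Big)_+^2 .
\]
For $\Theta=\Sigma$ and for $\Theta=\Sigma^{-1}$, with $C$ depending only on $a$ and $b$,
\[
\frac1C\Big(1-\frac1c\Big)_+^2-o(1)\le\inf_T\sup_{\Sigma\in\cC}\frac1p\E\|T-\Theta\|_F^2\le C\Big(1-\frac1c\Big)_+^2+o(1).
\]
In particular, $\Sigma$ and $\Sigma^{-1}$ can be estimated consistently in this loss, uniformly over $\cC$, if and only if $c\le1$.
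\end{corollary}

\begin{proof}
The first claim combines Theorems \ref{th3} and \ref{th4}(i). For the second, project $T$ onto the convex set of possible values of $\Theta$. By (F3), the maps $A\mapsto A^{\pm2}$ are bi-Lipschitz from $\{\sqrt aI\le A\le\sqrt bI\}$ onto these sets. The same two theorems apply, with $v(A)\le b$ and the largest admissible $w$.
\end{proof}

\section{Numerical illustration}

We evaluate the limiting formulas for the spectrum used in \cite{BP20}, in which the eigenvalues $1$, $3$ and $10$ occur in proportions $0.2$, $0.4$ and $0.4$. No simulation is involved. The eigenvectors are arbitrary, and $\mu$ is as in Theorem \ref{th2}.

For comparison, let $T$ commute with $S$. Then $\tr\big((A-T)[S,[S,A]]\big)=\|[S,A]\|_F^2$, so
\begin{equation}\label{comm}
\|T-A\|_F^2\ge\frac{\|[S,A]\|_F^4}{\|[S,[S,A]]\|_F^2}.
\end{equation}
With $m_j=\lim p^{-1}\tr A^j$, fact (F2) gives
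\begin{align*}
p^{-1}\|[S,A]\|_F^2&\to2c(m_2m_4-m_3^2),\\
p^{-1}\|[S,[S,A]]\|_F^2&\to2c(m_2m_8-2m_3m_7-m_4m_6+2m_5^2)\\
&\quad+2c^2(3m_2m_4^2+2m_2^2m_6-m_3^2m_4-4m_2m_3m_5)\\
&\quad+2c^3m_2^2(m_2m_4-m_3^2).
\end{align*}
For this spectrum, the limit of the right side of \eqref{comm} divided by $p$ is approximately
\[
\frac{749.4\,c}{1569.2+4855.9\,c+798.3\,c^2},
\]
and $v(A)\approx0.744$.

At $c=1.07$, where \cite{BP20} found $S^+$ and $S^-$ to be relatively close, every estimator of $\Sigma^{1/2}$ that keeps the sample eigenvectors has limiting risk at least $0.104$. The estimator of Theorem \ref{th3} has limiting risk at most $0.0032$, which is smaller by a factor of more than thirty. For $c=2$ and $c=10$, Theorem \ref{th3} gives about $0.186$ and $0.603$, and \eqref{comm} is too crude for a comparison.

\section{Summary}

In the model $Y=\Sigma^{1/2}X$ with the symmetric root, the limiting spectra of $S$, $S^+$ and $S^-$ are the same for all laws of the noise, but the attainable accuracy is not. Among laws with finite moments, and for covariance matrices with bounded spectrum that stay away from the multiples of the identity, only the normal law allows asymptotically minimax estimation of the precision matrix with the sample eigenvectors. For every other law, the matrix \eqref{M} improves all such estimators, and for $c>1$ it brings the Moore--Penrose inverse closer to the reflexive inverse. For known discrete laws of finite entropy the noise matrix can be recovered at every ratio $p/n$, and uniformly consistent estimation of an unstructured $\Sigma$ is possible exactly when $c\le1$.

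Several questions remain open. The constant in Theorem \ref{th1} has not been optimized, and we have not determined the minimax risk for continuous non-normal laws. The estimator in Theorem \ref{th2} comes from a minimax argument, with no polynomial-time algorithm or rate of convergence. Finally, we make no claim for the Cholesky root or for an unspecified root of $\Sigma$.

\end{document}
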